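\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\mf}{\mathcal{F}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\bx}{\mathbf{x}}

\begin{document}
\title{A Short Proof of the Zhu--Hajek Stability Theorem\\ for Peer-to-Peer File Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhu and Hajek determined, apart from its boundary, the stability region of a Markov model of
peer-to-peer file sharing with uniform random contacts and random useful piece selection. In their
model peers may arrive with pieces and may dwell after completing the file. This paper gives a short
proof of their theorem at full strength. Both halves follow from a drift estimate for one linear
function attached to each piece. The estimate holds in every nonempty state, so the pieces can be
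treated one at a time, and no couplings or branching processes are needed. Under the same stability
conditions, the method also shows that the stationary number of peers has a finite exponential moment.
\end{abstract}

\section{Introduction}

In a peer-to-peer (P2P) system a file is cut into $K$ pieces, which peers copy from one another. Such
a system can be jammed by a single rare piece. If nearly all peers lack only that piece, then those who
obtain it soon leave, while newcomers soon join the crowd waiting for it. Hajek and Zhu \cite{HZ}
called this the {\em missing piece syndrome}. In \cite{ZH}, Zhu and Hajek showed that it determines the
stability region even when peers bring pieces with them and stay for a while after finishing. Their
result is Theorem~\ref{thm:main} below.

The proof in \cite{ZH} consists of two long arguments. For transience, the process is modified and then
coupled to a multitype branching system and to an $M/GI/\infty$ queue, to which maximal inequalities are
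applied. For positive recurrence, a Lyapunov function is assembled from terms indexed by all sets of
pieces. Five parameters are tuned, the states are classified by which types of peers are numerous, and a
second Lyapunov function handles long dwell times.

The proof given here starts from one quantity, the {\em backlog} $Z$ of a piece. This is the number $m$
of peers lacking the piece, minus the help stored in the peers who hold it. It is observed in \cite{ZH}
that the drift of this difference is nearly constant when almost all peers lack just that piece. Our
main point is that, as an upper bound, this requires only that the piece be rare. It does not matter how
the other pieces are distributed. The pieces therefore decouple, and positive recurrence follows by
applying the generator to $e^{\theta Z}+\epsilon e^{\theta m}$ for each piece separately. One
calculation covers short and long dwell times. The matching lower bound on the drift makes $1/Z$, with
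one correction term, a supermartingale, which gives transience. The only general tools used are the
Foster--Lyapunov criterion and optional stopping for nonnegative supermartingales.

Two extensions are included, both under the stability conditions of Theorem~\ref{thm:main}(b). The first
recovers the result of \cite{ZH} that positive recurrence persists under any policy that selects useful
pieces. The second gives an exponential moment for the stationary number of peers. Neither is needed for
Theorem~\ref{thm:main}.

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:model} states the model and the
theorem, and Section~\ref{sec:example} illustrates the backlog for a file with one piece.
Section~\ref{sec:outline} proves the drift estimate and explains how it is used. Transience is proved in
Section~\ref{sec:transience} and positive recurrence in Section~\ref{sec:recurrence}.
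Section~\ref{sec:extensions} contains the extensions, Section~\ref{sec:conclusion} concludes, and the
appendix states the Foster--Lyapunov criterion.

\section{Related Work}\label{sec:related}

The closest work is \cite{ZH}; see also the thesis \cite{Zhu}. We know of no earlier proof of the full
theorem by a different route. The model, the theorem and the helping potential $H$ in \eqref{eq:HZ} are
taken from \cite{ZH}, as is the idea of comparing the drifts of $m$ and $H$. The case in which peers
arrive empty and leave on completion was settled in \cite{HZ}, where the one club was introduced.
Massouli\'e and Vojnovi\'c \cite{MV} studied fluid limits for peers arriving with pieces. Leskel\"a,
Robert and Simatos \cite{LRS} treated dwelling peers when there is one piece or pieces are collected in
order. Norros, Reittu and Eirola \cite{NRE} found the instability independently in a two-piece model.
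Later papers such as \cite{ZIHM,KMS} consider several swarms or modified protocols.

The forms of our test functions have precedents. O\u{g}uz, Anantharam and Norros \cite{OAN} proved
stability of a different protocol using a Lyapunov function that contains, for each piece, the number of
peers lacking it and a term decaying exponentially in the number holding it. Exponentiating a function
with negative drift is a classical device \cite{Hajek82}, and so is proving transience by a positive
supermartingale \cite{FMM}. A recent use of the reciprocal of a linear function for that purpose, in
reaction networks, is \cite{CH}.

\section{Model and Result}\label{sec:model}

Let $\mf=\{1,\dots,K\}$, where $K\ge1$. The {\em type} of a peer is the set $C\subseteq\mf$ of pieces it
holds. The state is $\bx=(x_C)$, where $x_C$ counts the peers of type $C$, and $n=\sum_Cx_C$. There are
three kinds of transitions.
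\begin{itemize}
\item {\em Arrivals.} Type $C$ peers arrive at rate $\lambda_C\in[0,\infty)$, and
$\lambda:=\sum_C\lambda_C>0$.
\item {\em Downloads.} Each peer makes contacts at rate $\mu\in(0,\infty)$. A fixed seed, which holds all
pieces and is not counted as a peer, makes contacts at rate $U_s\in[0,\infty)$. The target of a contact
is uniform among the $n$ peers. It receives a piece chosen uniformly from those that it lacks and the
contacting party holds, if there are any. Thus, for $n\ge1$ and $k\notin C$, type $C$ peers download
piece $k$ at total rate
\begin{equation}\label{eq:Gamma}
\Gamma_{C,k}=\frac{x_C}{n}\left(\frac{U_s}{K-|C|}+\mu\sum_{S\ni k}\frac{x_S}{|S-C|}\right).
\end{equation}
\item {\em Departures.} Each peer of type $\mf$, called a {\em peer seed}, leaves at rate
$\gamma\in(0,\infty]$. If $\gamma=\infty$, a peer leaves at the instant it completes the file. In that
case $\lambda_\mf=0$, and both $x_\mf$ and $\gamma x_\mf$ are read as zero.
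\end{itemize}
The process does not explode, since each peer undergoes at most $K+2$ transitions. If $q$ denotes the
transition rates, the {\em drift} of a function $g$ is
$Qg(\bx)=\sum_{\bx'\ne\bx}q(\bx,\bx')[g(\bx')-g(\bx)]$.

Say that piece $k$ {\em can enter} if $U_s>0$ or if $\lambda_C>0$ for some $C\ni k$. For $0\le\rho<1$, let
\begin{equation}\label{eq:Delta}
\Delta_k(\rho)=\lambda-\frac{U_s+\sum_{C\ni k}\lambda_C(K+1-|C|)}{1-\rho}.
\end{equation}

\begin{theorem}[Zhu and Hajek \cite{ZH}]\label{thm:main}
(a) Suppose that one of the following holds:
\begin{itemize}
\item $\mu<\gamma\le\infty$, and $\Delta_k(\mu/\gamma)>0$ for some $k$;
\item $\gamma\le\mu$, and some piece cannot enter.
\end{itemize}
Then every state is transient.

(b) Suppose that one of the following holds:
\begin{itemize}
\item $\mu<\gamma\le\infty$, and $\Delta_k(\mu/\gamma)<0$ for every $k$;
\item $\gamma\le\mu$, and every piece can enter.
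\end{itemize}
Then the process is positive recurrent, and the stationary number of peers $N$ satisfies $E[N]<\infty$.
\end{theorem}

When some $\lambda_C$ vanish, the process need not be irreducible. We prove (b) in the following precise
sense: there is exactly one closed communicating class, it is entered with probability one from every
state, and it is positive recurrent.

\section{An Example}\label{sec:example}

Let $K=1$, let all peers arrive empty, and suppose $\rho=\mu/\gamma\in(0,1)$. There are $m$ empty peers
and $y$ peer seeds. When $m$ is much larger than $y$, a peer seed serves about $\rho$ peers before it
leaves, these serve about $\rho^2$ more, and so on. This suggests the backlog
$Z=m-\frac{\rho}{1-\rho}y$. Downloads occur at rate $\frac mn(U_s+\mu y)$, so
\[
QZ=\lambda-\frac{m}{n}\cdot\frac{U_s+\mu y}{1-\rho}+\frac{\rho\gamma y}{1-\rho}
=\Delta_1(\rho)+\frac{y\,(U_s+\mu y)}{(1-\rho)\,n}.
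\]
The terms of order $y$ cancel and leave an error of order $y^2/n$. Lemma~\ref{lem:drift} extends this
cancellation to the general model.

\section{Outline of the Proof}\label{sec:outline}

\subsection{Notation}

If some piece cannot enter, then neither condition in (b) holds, and transience is elementary; see the
end of Section~\ref{sec:transience}. Elsewhere we assume that every piece can enter.

If $\mu<\gamma$, set $\rho=\mu/\gamma$. If $\gamma\le\mu$, fix $\rho\in(0,1)$ so close to one that
$\Delta_k(\rho)<0$ for all $k$. This is possible because the numerator in \eqref{eq:Delta} is positive.
In both cases,
\begin{equation}\label{eq:rho}
0<\rho\gamma\le\mu\ \text{ if }\gamma<\infty,\qquad \rho=0\ \text{ if }\gamma=\infty .
\end{equation}
Write $\Delta_k=\Delta_k(\rho)$. Under (a) we have $\mu<\gamma$ and some $\Delta_k>0$. Under (b) all
$\Delta_k<0$.

Fix a piece $k$. Peers that have it are {\em holders}, and peers of type $\mf-\{k\}$ form the
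{\em one club}. We use the following functions of the state:
\begin{itemize}
\item $y$ is the number of holders, and $m=n-y$;
\item $u$ is the number of peers outside the one club, so that $y\le u$;
\item $D=\sum_{C\not\ni k}\Gamma_{C,k}$ is the rate at which piece $k$ is downloaded, so that
$Qm\le\lambda-D$.
\end{itemize}
The {\em helping potential} and the {\em backlog} are
\begin{equation}\label{eq:HZ}
H=\frac1{1-\rho}\sum_{C\ni k}(K-|C|+\rho)\,x_C,\qquad Z=m-H .
\end{equation}
Constants implied by $O(\cdot)$ depend only on the model parameters and $\rho$. They never depend on the
state or on the numbers $\theta$ and $n_o$ chosen later. By \eqref{eq:rho}, every holder has positive
weight in $H$, so $y=O(H)$ and $H=O(y)$.

Suppose the jumps of a function $g$ have size $O(1)$ and occur at total rate at most $r=r(\bx)$. Since
$e^t\le1+t+t^2$ for $|t|\le1$, for all sufficiently small $\theta\in(0,1)$ we have
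\begin{equation}\label{eq:exp}
Qe^{\theta g}\le\theta e^{\theta g}\,\bigl[\,Qg+O(\theta r)\,\bigr].
\end{equation}

\subsection{The Drift of the Backlog}

\begin{lemma}\label{lem:drift}
In every state with $n\ge1$,
\begin{align}
D&\ge\frac\mu K\cdot\frac{my}n\ge\frac{\mu}{2K}\min\{m,y\},\label{eq:D}\\
QZ&\le\Delta_k+O(y^2/n),\label{eq:upper}\\
QZ&\ge\Delta_k-O(u^2/n)\qquad\text{if }\mu<\gamma.\label{eq:lower}
\end{align}
\end{lemma}

\begin{proof}
In \eqref{eq:Gamma} we have $1\le|S-C|\le K-|C|$. Hence, for $C\not\ni k$,
\begin{equation}\label{eq:sandwich}
\Gamma_{C,k}\le\frac{x_C}n(U_s+\mu y)\le(K-|C|)\,\Gamma_{C,k}.
\end{equation}
Summing the second inequality over $C$ gives \eqref{eq:D}.

The transitions that change $Z$ are as follows.
\begin{center}
\begin{tabular}{l|c}
Transition & Change in $(1-\rho)Z$\\ \hline
A nonholder arrives & $1-\rho$\\
A holder of type $C$ arrives & $(1-\rho)-(K+1-|C|)$\\
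A nonholder of type $C$ becomes a holder & $-(K-|C|)$\\
A holder downloads a piece & $1$\\
A peer seed departs & $\rho$
\end{tabular}
\end{center}
The table also applies when $\gamma=\infty$, because type $\mf$ then has weight zero in $H$. By
\eqref{eq:Delta}, the first two rows contribute $(1-\rho)\Delta_k+U_s$ to the drift. Therefore
\begin{equation}\label{eq:identity}
(1-\rho)(QZ-\Delta_k)=U_s-A+B,
\end{equation}
where $A=\sum_{C\not\ni k}(K-|C|)\Gamma_{C,k}$, and $B$ is $\rho\gamma x_\mf$ plus the total download
rate of the holders.

By \eqref{eq:sandwich}, $A\ge\frac mn(U_s+\mu y)$. Each peer is contacted at rate $\mu+U_s/n$, while a
peer seed downloads nothing and contributes $\rho\gamma\le\mu$ to $B$. So $B\le y(\mu+U_s/n)$, and
\[
U_s-A+B\le\frac yn\,(2U_s+\mu y).
\]
This proves \eqref{eq:upper}, since $y\le y^2$.

Now let $\mu<\gamma$. The factor $K-|C|$ in $A$ equals one for the one club and is at most $K$ otherwise,
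so \eqref{eq:sandwich} gives $A\le(1+Ku/n)(U_s+\mu y)$. A holder that is not a peer seed downloads a
piece whenever a one-club peer contacts it, which happens at rate $\mu(1-u/n)$. A peer seed contributes
$\rho\gamma=\mu$ to $B$. So $B\ge\mu y(1-u/n)$, and
\[
U_s-A+B\ge-\frac un\,\bigl(KU_s+(K+1)\mu y\bigr).
\]
This proves \eqref{eq:lower}, since $y\le u\le u^2$.
\end{proof}

The second inequality in \eqref{eq:sandwich} is what decouples the pieces. A nonholder missing $j$ pieces
may be $j$ times less likely than a one-club peer to be handed piece $k$. But when it is, the backlog
falls $j$ times as far.

\subsection{How the Estimate Is Used}

In each half of the proof, a function of $Z$ has the desired drift wherever the error term in
Lemma~\ref{lem:drift} is small. One more term deals with the other states. If $\Delta_k>0$, then $1/Z$
drifts downward while $u$ is small compared with $\sqrt n$, and we add a penalty for letting $u$ grow to
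order $n^{1/3}$. If $\Delta_k<0$, then $e^{\theta Z}$ drifts downward while holders are few, and we add a
small multiple of $e^{\theta m}$. By \eqref{eq:D}, that term drifts strongly downward when both holders
and nonholders are numerous.

\section{Proof of Transience in Theorem \ref{thm:main}}\label{sec:transience}

Assume that $\mu<\gamma$, and fix $k$ with $\Delta_k>0$. Let
\[
J=\sum_{C\not\ni k}(K-1-|C|)\,x_C,\qquad G=H+J .
\]
One-club peers have weight zero in $G$ and all other peers have positive weight. Thus $u=O(G)$ and
$G=O(u)$. Define
\[
g=G-n^{1/3},\qquad f=\frac1{\max\{Z,1\}}+e^{\theta g},\qquad \mR=\{\bx:\ n>n_o,\ g<0\}.
\]

\begin{lemma}\label{lem:super}
There is $\theta>0$ such that, for all sufficiently large $n_o$, $Qf\le0$ on $\mR$.
\end{lemma}

\begin{proof}
A contact between two one-club peers has no effect, so the total transition rate is $O(1+u)$. On $\mR$ we
have $u=O(n^{1/3})$ and $Z=n-y-H=n-O(u)$. Take $n_o\ge2$ large enough that on $\mR$ we have $u\le n/2$,
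$QZ\ge0$ (by \eqref{eq:lower}), and $Z\ge n/2$ both before and after any transition.

For the first term of $f$, use \eqref{eq:lower}, the bound $Z\le n$, and the identity
$\frac1{Z+d}-\frac1Z=\frac1{Z^2}\bigl(-d+\frac{d^2}{Z+d}\bigr)$. For large $n_o$ they give
\begin{equation}\label{eq:first}
Q(1/Z)\le\frac1{Z^2}\left[-\Delta_k+O\!\left(\frac{1+u^2}n\right)\right]\le-\frac{\Delta_k}{2n^2}.
\end{equation}

For the second term, \eqref{eq:D} gives $QH=Qm-QZ\le\lambda-\mu y/(2K)$. Only arrivals increase $J$. Each
of the $u-y$ nonholders outside the one club downloads from the one club at rate
$\mu(1-u/n)\ge\mu/2$, and each such download lowers $J$ by one. Hence $QJ\le K\lambda-\mu(u-y)/2$. Also,
$Q(n^{1/3})=O((1+u)n^{-2/3})=O(1)$. By \eqref{eq:exp},
\[
Qe^{\theta g}\le\theta e^{\theta g}\left[O(1)-\frac{\mu u}{2K}+O(\theta u)\right].
\]
Fix $\theta$ so small that the bracket is at most $O(1)-\mu u/(4K)$. The bracket is then negative unless
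$u=O(1)$, and in that case $G=O(1)$. Therefore $Qe^{\theta g}\le O(e^{-\theta n^{1/3}})$ on $\mR$. For
large $n_o$ this is less than $\Delta_k/(2n^2)$, and adding \eqref{eq:first} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Fix a state $\bx$. It suffices to find a state reachable from $\bx$ from which the process has positive
probability of never visiting $\bx$.

Suppose that every piece can enter. Apply Lemma~\ref{lem:super} with $n_o\ge n(\bx)$, so that
$\bx\notin\mR$. Outside $\mR$ either $Z\le n\le n_o$ or $g\ge0$, so $f\ge1/n_o$ there. Along the jump
chain stopped on leaving $\mR$, the values of $f$ form a nonnegative supermartingale. By optional
stopping, the probability of ever leaving $\mR$ from a state $\bx'\in\mR$ is at most $n_of(\bx')$.

It remains to reach some $\bx'\in\mR$ with $f(\bx')<1/n_o$. Since $\Delta_k>0$, there is a type
$C\not\ni k$ with $\lambda_C>0$. Starting from $\bx$, let finitely many arrivals make every piece
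available for download. Then, repeatedly, let a type $C$ peer arrive and download its missing pieces
other than $k$. Each repetition raises $n$ and $Z$ by one and leaves $G$ unchanged. The resulting states
eventually lie in $\mR$, and $f$ tends to zero along them.

Finally, suppose that some piece $k$ cannot enter, with $\gamma$ arbitrary. Call a piece {\em lost} if it
cannot enter and no peer holds it. If no piece is lost, arrivals can make every piece available. A holder
of $k$ can then complete the file and leave, without any new holder of $k$ being created. Repeating this
leads from $\bx$ to a state in which some piece is lost. From then on no peer departs, and further
arrivals take $n$ permanently above $n(\bx)$.
\end{proof}

\section{Proof of Positive Recurrence in Theorem \ref{thm:main}}\label{sec:recurrence}

Under either condition in (b), $\delta:=-\max_k\Delta_k$ is positive. Set $\epsilon=\delta/(2\lambda)$.
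For a fixed piece $k$, let
\[
V=e^{\theta Z}+\epsilon e^{\theta m}.
\]

\begin{lemma}\label{lem:V}
For every sufficiently small $\theta>0$ there is $b<\infty$ such that, in all states,
\[
QV\le b-\frac{\delta\theta}4\,e^{\theta m}.
\]
\end{lemma}

\begin{proof}
The empty state affects only $b$, so let $n\ge1$. By the table in Lemma~\ref{lem:drift}, $Z$ jumps at
rate $O(1+D+y)$. By \eqref{eq:D}, $y=my/n+y^2/n=O(D+y^2/n)$. The function $m$ jumps at rate at most
$\lambda+D$. Hence \eqref{eq:exp} and \eqref{eq:upper} give
\begin{align*}
Qe^{\theta Z}&\le\theta e^{\theta Z}\bigl[-\delta+O(\theta(1+D))+O(y^2/n)\bigr],\\
Qe^{\theta m}&\le\theta e^{\theta m}\bigl[\lambda-D+O(\theta(1+D))\bigr].
\end{align*}
Now $e^{\theta Z}=e^{\theta m}e^{-\theta H}$. We have $1-\min\{1,\theta H\}\le e^{-\theta H}\le1$, and
$y^2e^{-\theta H}=O(H^2e^{-\theta H})=O(\theta^{-2})$. Since $\epsilon\lambda=\delta/2$, it follows that
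\begin{equation}\label{eq:QV}
\frac{QV}{\theta e^{\theta m}}\le-\frac\delta2-\epsilon D+O(\theta(1+D))
+\delta\min\{1,\theta H\}+O\!\left(\frac1{\theta^2n}\right).
\end{equation}

If $m\ge\theta^{-3}$, then $1/(\theta^2n)\le\theta$, and
$\min\{1,\theta H\}\le\theta\min\{m,H\}=O(\theta D)$ by \eqref{eq:D}. The right side of \eqref{eq:QV} is
then $-\delta/2-\epsilon D+O(\theta(1+D))$, which is at most $-\delta/4$ for small $\theta$.

Fix such a $\theta$, small enough that $-\epsilon D$ absorbs the term $O(\theta D)$ in \eqref{eq:QV}. The
right side of \eqref{eq:QV} is then bounded above over all states. On the states with $m<\theta^{-3}$,
$e^{\theta m}$ is bounded as well, so these states are covered by taking $b$ large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Write $m_k$ and $V_k$ for the functions belonging to piece $k$, with a common small $\theta$, and let
\[
W=n+\sum_{k=1}^KV_k .
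\]
We have $Qn\le\lambda-\gamma x_\mf$ and $e^{\theta m_k}\ge\theta m_k$. Also $n\le x_\mf+\sum_km_k$,
because every peer other than a peer seed lacks some piece. So Lemma~\ref{lem:V} gives constants $a>0$ and
$b'<\infty$ with
\begin{equation}\label{eq:QW}
QW\le b'-\gamma x_\mf-\frac{\delta\theta^2}4\sum_km_k\le b'-an .
\end{equation}
By Proposition~\ref{prop:FL}, each closed communicating class is positive recurrent with $E[N]\le b'/a$,
and the process keeps returning to a fixed finite set.

It remains to find one state that can be reached from every state. Its class is then the only closed
class, and the returns to the finite set ensure that this class is entered with probability one. From any
state, first let arrivals make every piece available. If $U_s>0$ or $\gamma<\infty$, all peers can then
complete the file and leave, which gives the empty state. Otherwise $U_s=0$ and $\lambda_\mf=0$. In that
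case fix a type $C$ with $\lambda_C>0$, a piece $i\notin C$, a type $C'\ni i$ with $\lambda_{C'}>0$, and a
piece $j\notin C'$. Let peers of types $C$ and $C'$ arrive and grow to types $\mf-\{i\}$ and $\mf-\{j\}$.
Since $i\ne j$, these two can complete all other peers. The first can then complete the second, leaving a
single peer of type $\mf-\{i\}$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Extensions}\label{sec:extensions}

\subsection{General Piece Selection Policies}

Call a policy {\em useful} if a piece needed by the target is transferred whenever the contacting party
has one. The choice of piece may be random, and may depend on the two types and on the state. For such a
policy the second inequality in \eqref{eq:sandwich} can fail. The positive recurrence result of \cite{ZH}
for these policies can still be recovered from Lemma~\ref{lem:V}. As in \cite{ZH}, we use one term for each
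set of pieces, with parameters geometric in the size of the set.

\begin{proposition}
Under either condition of Theorem~\ref{thm:main}(b), and for any useful policy, every closed communicating
class is positive recurrent with $E[N]<\infty$.
\end{proposition}

\begin{proof}
For $S\subsetneq\mf$, call a peer a holder if its type is not contained in $S$. Define $y$, $m=m_S$, $H$,
$Z$ and $V=V_S$ accordingly, with an exponent $\theta_S$, and let $D$ be the rate at which $m$ decreases.
The table in Lemma~\ref{lem:drift} and the upper bound on $B$ are unchanged, and $A\ge D$. In
\eqref{eq:identity}, $\Delta_k$ is replaced by \eqref{eq:Delta} with the sum taken over
$C\not\subseteq S$. This number is at most $\Delta_k\le-\delta$ for any $k\notin S$.

Let $\eta=\min\{1/2,\ \epsilon(1-\rho)/4\}$, let $\theta_S=\theta\,(\eta/(2K))^{|S|}$ with $\theta$ small,
and let $M=\max_Se^{\theta_Sm_S}$. The constants $a,b,c,c'$ below may depend on $\theta$.

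Suppose $x_S\ge(1-\eta)m_S$. A type $S$ peer becomes a holder whenever the fixed seed or a holder contacts
it, so $\frac mn(U_s+\mu y)\le(1+2\eta)D$. Hence \eqref{eq:D} holds up to a factor of two, and
$QZ\le-\delta+2\eta D/(1-\rho)+O(y^2/n)$. The extra term uses at most half of $-\epsilon D$ in
\eqref{eq:QV}. The proof of Lemma~\ref{lem:V} therefore gives $QV_S\le b-ae^{\theta_Sm_S}$, with $a>0$.

Suppose instead $x_S<(1-\eta)m_S$. Then $m_{S-\{i\}}\ge\eta m_S/K$ for some $i\in S$, so
$e^{\theta_Sm_S}\le\sqrt M$. Now $m$ increases at rate at most $\lambda$, $Z$ increases at rate $O(1+y)$,
and $(1+y)e^{-\theta_SH}$ is bounded. So $QV_S\le ce^{\theta_Sm_S}\le c\sqrt M$.

In both cases $QV_S\le c'\sqrt M-ae^{\theta_Sm_S}$. Summing gives $\sum_SQV_S\le2^Kc'\sqrt M-aM$, which is
at most a constant minus $aM/2$. Since $M\ge\theta_{\mf-\{k\}}m_k$ for every $k$, the drift of
$n+\sum_SV_S$ is at most a constant minus a positive multiple of $n$, as in \eqref{eq:QW}.
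Proposition~\ref{prop:FL} applies.
\end{proof}

\subsection{An Exponential Moment}

\begin{proposition}
In the model of Section~\ref{sec:model}, under either condition of Theorem~\ref{thm:main}(b),
$E[e^{\beta N}]<\infty$ for some $\beta>0$.
\end{proposition}

\begin{proof}
Take $\theta$ and $V_k$ from Section~\ref{sec:recurrence}. Let $\beta=\theta/(2K+2)$ and
$W'=e^{\beta n}+\sum_kV_k$. We have
\[
Qe^{\beta n}\le e^{\beta n}\bigl[\lambda(e^\beta-1)-\gamma x_\mf(1-e^{-\beta})\bigr].
\]
If $x_\mf\ge n/(K+1)$, the bracket is at most $-1$ for large $n$, and $\sum_kQV_k$ is bounded above.
Otherwise $m_k\ge n/(K+1)$ for some $k$, and by Lemma~\ref{lem:V}, $\sum_kQV_k$ is at most a constant minus
$\frac{\delta\theta}4e^{2\beta n}$. In both cases $QW'$ is at most a constant minus $e^{\beta n}$, and
Proposition~\ref{prop:FL} applies.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Under random useful piece selection, the quantity $\Delta_k$ in the Zhu--Hajek theorem is the limiting
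drift of the backlog of piece $k$ near a large one club. Up to a small error, it also bounds that drift from
above whenever the piece is sufficiently rare. The first fact gives transience, and the second gives
positive recurrence one piece at a time. Like Theorem~\ref{thm:main}, the argument leaves open the
borderline case, in which $\mu<\gamma$ and $\max_k\Delta_k=0$. We have not revisited the extensions in
\cite{ZH} to network coding or to transience under other selection policies.

\section{Appendix}

The following is the standard Foster--Lyapunov criterion with its moment bound; see \cite{MT}. The second
assertion is the usual statement for irreducible processes, applied to each closed class.

\begin{proposition}\label{prop:FL}
Consider a nonexplosive Markov process with generator $Q$ on a countable state space, with finitely many
transitions out of each state. Let $W$ and $h$ be nonnegative functions with finite sublevel sets, and
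suppose $QW\le b-h$ for a constant $b$. Then the finite set $\{h\le b+1\}$ is reached in finite mean time
from every state. Every closed communicating class is positive recurrent, and its stationary distribution
$\pi$ satisfies $\sum_{\bx}\pi(\bx)h(\bx)\le b$.
\end{proposition}

\begin{thebibliography}{99}

\bibitem{HZ} B. Hajek and J. Zhu, ``The missing piece syndrome in peer-to-peer communication,''
{\em Stochastic Systems}, vol.~1, no.~2, pp.~246--273, 2011.

\bibitem{ZH} J. Zhu and B. Hajek, ``Stability of a peer-to-peer communication system,''
{\em IEEE Trans. Inform. Theory}, vol.~58, 2012. arXiv:1110.2753.

\bibitem{Zhu} J. Zhu, ``Stability and performance in peer to peer networks,'' Ph.D. dissertation,
University of Illinois at Urbana-Champaign. Available: hdl.handle.net/2142/46753.

\bibitem{MV} L. Massouli\'e and M. Vojnovi\'c, ``Coupon replication systems,''
{\em IEEE/ACM Trans. Networking}, vol.~16, 2008.

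\bibitem{LRS} L. Leskel\"a, P. Robert, and F. Simatos, ``Interacting branching processes and linear
file-sharing networks,'' {\em Adv. Appl. Probab.}, vol.~42, 2010.

\bibitem{NRE} I. Norros, H. Reittu, and T. Eirola, ``On the stability of two-chunk file-sharing systems,''
{\em Queueing Systems}, vol.~67, pp.~183--206, 2011.

\bibitem{ZIHM} J. Zhu, S. Ioannidis, N. Hegde, and L. Massouli\'e, ``Stable and scalable universal swarms,''
in {\em Proc. ACM Symposium on Principles of Distributed Computing}, 2013.

\bibitem{KMS} N. Khan, M. Moharrami, and V. Subramanian, ``Rarest-first with
probabilistic-mode-suppression,'' arXiv:2211.00213, 2022.

\bibitem{OAN} B. O\u{g}uz, V. Anantharam, and I. Norros, ``Stable, scalable, decentralized P2P file sharing
with non-altruistic peers,'' arXiv:1107.3166, 2011.

\bibitem{Hajek82} B. Hajek, ``Hitting-time and occupation-time bounds implied by drift analysis with
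applications,'' {\em Adv. Appl. Probab.}, vol.~14, pp.~502--525, 1982.

\bibitem{FMM} G. Fayolle, V. A. Malyshev, and M. V. Menshikov, {\em Topics in the Constructive Theory of
Countable Markov Chains}. Cambridge University Press, 1995.

\bibitem{CH} D. Cappelletti and A. Howells, ``Stability and instability conditions for asymptotically linear
stochastic reaction networks with bounded nonlinearity,'' arXiv:2612.34476, 2026.

\bibitem{MT} S. P. Meyn and R. L. Tweedie, ``Stability of Markovian processes III: Foster--Lyapunov criteria
for continuous-time processes,'' {\em Adv. Appl. Probab.}, vol.~25, pp.~518--548, 1993.

\end{thebibliography}

\end{document}
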